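# Truthful Robo-Advising: Crossing Glide Paths and Strategic Risk Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Capponi, Ólafsson and Zariphopoulou, a client periodically reports her risk aversion, and a robo-advisor follows the equilibrium mean-variance strategy for the reported value. We ask whether she would be honest with a robo-advisor that believes her. She would if they interact in every trading period. Otherwise, in the limit of frequent interaction and for sufficiently stable preferences, there is a finite critical horizon: honesty is optimal at all shorter horizons and fails at all longer ones. This holds for any finite menu of two or more risk levels, provided that the two lowest are within a factor of three or that interactions are at least six periods apart. The cause is a reversal in the limiting strategy. For any two constant risk aversions, the stock allocations cross exactly once while positive, and just beyond the crossing the more risk averse client holds more stock. With constant preferences and an interval of levels, we show that a client whose positive allocation is shared by a higher interior level reports that level in the limit, so her lie does not vanish. A suitable tilt of the risk-return coefficient restores honesty on bounded horizons when interaction is frequent.

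## 1 Introduction

A robo-advisor learns about its client mainly by asking her. Capponi et al. [2019] model this exchange as a repeated process. At each interaction, the client's risk aversion is recorded as one of finitely many levels. The robo-advisor then manages her wealth until the next interaction, using a multi-period mean-variance criterion built on that level. Their regret measure vanishes at interaction times, because the report is taken to be accurate.

The client appears to have no reason to lie. The robo-advisor charges no fees, shares her view of the market, and adopts her criterion. That criterion, however, is time-inconsistent. When she reports, she would like a constant stock weight until the next interaction. The robo-advisor re-optimizes every period, and so delivers a weight that drifts. She may therefore prefer the plan intended for someone else.

One might expect frequent interaction to remove this problem, since the drift over a short interval is small compared with the gap between two risk levels. We show that the gap closes. In continuous time and with constant preferences, the glide paths of any two levels cross, and at the crossing the more risk averse level has the flatter path (Proposition 4.1). Near that date, the less risk averse client can obtain the same average exposure with less drift by overstating her risk aversion.

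This leads to a sharp threshold (Theorem 5.3). Suppose that preferences are sufficiently stable, and that interactions are frequent but at least two periods apart (six, if the two lowest levels differ by more than a factor of three). Then honesty is optimal for horizons below the first crossing time and fails for horizons above it. The theorem covers the preference model of Capponi et al. [2019], for any fixed volatilities and any caution parameter.

We then determine what the client reports. With constant preferences and a continuum of levels, two different levels can receive the same positive allocation. If the higher one is interior to the menu, both clients report it in the limit of frequent interaction (Theorem 6.1). Among the clients who lie in this way, the least risk averse make the most conservative reports. With a single interaction, zero interest, no caution term, frequent trading and a long horizon, every client chooses the top of a finite menu (Proposition 6.2). Finally, we construct a machine-specific component of the risk-return coefficient that makes frequent interaction truthful on any bounded horizon (Proposition 7.1).

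Section 2 discusses related work, and Section 3 sets up the model. Section 4 establishes the reversal. Sections 5 and 6 study when and how the client lies, and Section 7 gives the remedy. Section 8 concludes. Technical lemmas are in Appendix A, and the remaining proofs are in Appendices B and C.

## 2 Literature Review

The closest work is Capponi et al. [2019], whose model and portfolio recursion we use. In its later version, Capponi et al. [2022], reports are distorted by behavioral biases. Here the client is rational, and any distortion is her choice. Liang et al. [2023] study interaction schedules under forward preferences. Alsabah et al. [2021] and Wang and Wong [2026] infer risk aversion from portfolio choices and from scores, respectively. To our knowledge, the incentive to misreport to an equilibrium mean-variance advisor has not been studied.

The game-theoretic treatment of time inconsistency goes back to Strotz [1955]; see Basak and Chabakauri [2010] for mean-variance investment. With constant preferences, our limiting strategy is that of Björk et al. [2014]. Bensoussan et al. [2019] show that it can be outperformed by a constrained equilibrium, and van Staden et al. [2021] examine the practical consequences of wealth-dependent risk aversion. Our contribution to this literature concerns how the strategy varies with the risk aversion parameter.

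For expected utility with deterministic market coefficients, greater risk aversion lowers the risky position (Xia [2011]). Cheng et al. [2025] exhibit a long-horizon reversal under a different time-inconsistent criterion, between investors whose *random* risk aversions are stochastically ordered. The reversal here occurs for every pair of deterministic risk aversions.

That a small conflict of interest can obstruct communication is the insight of Crawford and Sobel [1982]. That time inconsistency gives a motive to manage the information of later selves is due to Carrillo and Mariotti [2000]. Unlike the receiver of Crawford and Sobel, our robo-advisor takes reports at face value.

## 3 Model

### 3.1 Market Dynamics

There are $N$ trading periods of length $h$, so the investment horizon is $Nh$. The riskless gross return is $R=1+rh$, with $r\ge0$. The stock's excess returns are i.i.d., with mean $\mu h>0$ and variance $\sigma^2h>0$. Put $\lambda=\mu/\sigma$.

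An *exposure* $x\in\mathbb R$ means that the proportion $x\mu/\sigma^2$ of wealth is held in the stock. The one-period gross return then has first and second moments
$$G(x)=R+\lambda^2hx,\qquad H(x)=G(x)^2+\lambda^2hx^2 .$$

### 3.2 Interaction Between Client and Robo-Advisor

The menu of levels is $\Gamma=\{\bar\gamma_1<\dots<\bar\gamma_K\}\subset(0,\infty)$, with $K\ge2$. Interactions take place in periods $0,\phi,2\phi,\dots$, and $\varepsilon=\phi h$ is the time between them. The periods from one interaction to the next form a *block*. The last block may be shorter than the others.

We identify the client's risk aversion at an interaction with her current level. These levels form a Markov chain with transition matrix $\Lambda$, independent of the market and unaffected by her reports. In period $l=0,1,\dots$ of a block that began with report $\gamma$, the robo-advisor uses the risk-return coefficient
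$$\Delta=\gamma+\theta\,\delta_l(\gamma),\qquad \theta\ge0,\quad \delta_l\ge0,\quad\delta_0=0. \tag{3.1}$$

In Capponi et al. [2019], the next level is $\Psi(\gamma+\sigma_\gamma\sqrt\varepsilon Z)$, where $Z$ is standard normal and $\Psi$ rounds to the nearest level. There, $\delta_l(\gamma)$ is the standard deviation of $\Psi(\gamma+\sigma_\gamma\sqrt{lh}\,Z)$. We call this the *random walk specification*, and measure $\sigma_\gamma$ per unit of time.

### 3.3 Investment Criterion and Reporting

In each period, the robo-advisor maximizes the mean of the return to maturity, less $\Delta/2$ times its variance. It takes its later decisions as given and regards all reports as honest.

Let $A$ and $B$ be the first two moments of the gross return from the next period to maturity. The objective $AG-1-\frac\Delta2(BH-A^2G^2)$ is strictly concave in $x$. Its maximizer and the resulting moments are
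$$x=\frac{A/\Delta-R(B-A^2)}{B+\lambda^2h(B-A^2)},\qquad a=AG(x),\qquad b=BH(x). \tag{3.2}$$
This is the recursion in Proposition 4.1 of Capponi et al. [2019]. It starts from $A=B=1$ at maturity. Across an interaction, the vectors of moments indexed by level are multiplied by $\Lambda$.

A report $\bar\gamma_j$ thus selects a deterministic *plan* $\mathbf x_j=(x_{j,0},\dots,x_{j,m-1})$ for the $m$ periods of the block. A client with true level $\gamma$ values a plan $\mathbf x$ at
$$J(\mathbf x)=A\prod_lG(x_l)-1-\frac\gamma2\Big(B\prod_lH(x_l)-A^2\prod_lG(x_l)^2\Big), \tag{3.3}$$
where $A$ and $B$ now denote the moments of her gross return after the block, given her true level.

**Definition 3.1.** The robo-advisor is *truthful* if, at every interaction and for every true level $\bar\gamma_i$, the plan $\mathbf x_i$ maximizes (3.3) among $\mathbf x_1,\dots,\mathbf x_K$ when all later reports are honest.

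In other words, honesty is an equilibrium among the client's successive selves. This is the same solution concept that the robo-advisor uses.

### 3.4 Frequent Interaction

We let $\varepsilon\to0$, with $\phi$ either bounded or growing.

**Assumption 3.2.** There is a Markov generator $Q$ such that $\Lambda=I+\varepsilon Q+o(\varepsilon)$, and $\theta\max_{l<\phi,\,\gamma\in\Gamma}\delta_l(\gamma)=o(\varepsilon)$.

**Remark 3.3.** With fixed $\theta$ and $(\sigma_\gamma)$, the random walk specification satisfies Assumption 3.2 with $Q=0$. Indeed, let $d$ be the smallest gap in $\Gamma$. Over any time up to $\varepsilon$, the rounded level differs from $\gamma$ with probability at most $2e^{-d^2/(8\sigma_\gamma^2\varepsilon)}$. Moreover, $\delta_l(\gamma)^2$ is at most $(\bar\gamma_K-\bar\gamma_1)^2$ times this bound.

From now on, $t$ is the *time remaining to maturity*, and a dot denotes differentiation in $t$. Define
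$$U(a,b,\gamma)=\frac{a/\gamma+a^2}{b}-1 .$$
By Lemmas A.1 and A.2, the exposure of level $\bar\gamma_i$ converges to the *glide path* $u_i=U(a_i,b_i,\bar\gamma_i)$, where
$$\dot a_i=(r+\lambda^2u_i)a_i+(Qa)_i,\qquad \dot b_i=(2r+2\lambda^2u_i+\lambda^2u_i^2)b_i+(Qb)_i, \tag{3.4}$$
and $a_i(0)=b_i(0)=1$. Within a block, the exposure changes in calendar time at the rate
$$D_i=p_i(r+\lambda^2u_i)+\lambda^2u_i^2(1+u_i),\qquad p_i=\frac{a_i}{\bar\gamma_ib_i}. \tag{3.5}$$
We call $D_i$ the *drift* of the plan. It is positive whenever the exposure is positive.

## 4 Reversal of the Risk Ranking

In this section $Q=0$. The equations then decouple, and we write $u(t,\gamma)$, $D(t,\gamma)$, and so on, for any $\gamma>0$. We have $u(0,\gamma)=1/\gamma$ and $\dot u=-D$. Let $t_0(\gamma)\in(0,\infty]$ be the first zero of $u(\cdot,\gamma)$.

**Proposition 4.1.**

(a) *We have $u(t,\gamma)>0$ if and only if $t<t_0(\gamma)$, and $t_0$ is nondecreasing in $\gamma$.*

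(b) *There is a smooth, strictly increasing function $t_f$, with $0<t_f(\gamma)<t_0(\gamma)$, such that $\partial_\gamma u(t,\gamma)<0$ for $t<t_f(\gamma)$ and $\partial_\gamma u(t,\gamma)>0$ for $t_f(\gamma)<t<t_0(\gamma)$.*

(c) *For every $\gamma<\gamma'$ there is a time $t_\times=t_\times(\gamma,\gamma')\in(t_f(\gamma),t_f(\gamma'))$, with $t_\times<t_0(\gamma)$, such that*
$$u(t,\gamma)>u(t,\gamma')\ \text{ for } t<t_\times,\qquad u(t,\gamma)<u(t,\gamma')\ \text{ for } t_\times<t<t_0(\gamma').$$

(d) *At the crossing,*
$$\frac{\gamma}{\gamma'}<\frac{D(t_\times,\gamma')}{D(t_\times,\gamma)}<1 .$$

The intuition is that a risk tolerant client will take large positions near maturity. Those positions magnify the variance of anything she earns earlier, which makes early investment less attractive to her.

The effect is clearest when $r=0$. The proof then shows that $\lambda^2\int_0^\infty u(t,\gamma)\,dt=1$ for every $\gamma$. Risk aversion determines when the exposure is taken, but not its total, so two glide paths must cross.

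By part (b), the positive exposures at a given date are single-peaked in risk aversion. If $t_f(\gamma)<t<t_0(\gamma)$, the peak lies at the level $\gamma^*(t)>\gamma$ defined by $t_f(\gamma^*(t))=t$. This level exists because $0<u(t,\gamma')\le1/\gamma'$ for all $\gamma'\ge\gamma$.

**Example 1.** Take $r=0.04$, $\mu=0.08$, $\sigma=0.20$, and the levels $2$ and $2.5$, as in the numerical work of Capponi et al. [2019], but with constant preferences. A coarse numerical integration of (3.4) puts the crossing at roughly 12.5 years, with about 15% of wealth in the stock. This illustration is not used in any proof.

## 5 Honest or Strategic Client?

**Proposition 5.1.** *If $\phi=1$, the robo-advisor is truthful for every menu, transition matrix, period length and horizon.*

Indeed, a plan is then a single number, and the honest plan maximizes (3.3) over all of $\mathbb R$.

For $\phi\ge2$ and small $\varepsilon$, Lemma A.3 describes the client's preferences. Her ideal plan is constant, and almost equal to the *first* exposure of her honest plan. She ranks other plans, to leading order, by their mean squared distance from this ideal. Truthfulness therefore depends on whether glide paths meet. Define
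$$T^*=\inf\{t\ge0:\ u_i(t)=u_j(t)\text{ for some }i\ne j\}\in(0,\infty].$$

**Proposition 5.2.** *Let Assumption 3.2 hold.*

(a) *Fix $T<T^*$. For small $\varepsilon$, the robo-advisor is truthful at every horizon $Nh\le T$.*

(b) *Suppose that $u_i(\bar t)=u_j(\bar t)$ and $s:=|\dot u_i(\bar t)-\dot u_j(\bar t)|>0$. Suppose also that, at $\bar t$ and for some integer $\phi_0\ge2$, we have $D_i^2\ge D_j^2$ and*
$$3(1-\phi_0^{-1})^2D_i^2+(1-\phi_0^{-2})(D_i^2-D_j^2)>3s^2. \tag{5.1}$$
*Fix $\eta>0$. For small $\varepsilon$, $\phi\ge\phi_0$, and every horizon $Nh\ge\bar t+\eta$, there is an interaction with $|t-\bar t|\le\eta$ at which level $\bar\gamma_i$ strictly gains by reporting $\bar\gamma_j$.*

Condition (5.1) ensures that the interval in which the lie pays is long enough to contain an interaction. Proposition 4.1 supplies both the crossing and this condition.

**Theorem 5.3.** *Let Assumption 3.2 hold, with $Q=0$ or with $Q$ in a sufficiently small neighborhood of $0$ that depends on the market and the menu. Let $\phi\ge2$ if $\bar\gamma_2\le3\bar\gamma_1$, and $\phi\ge6$ otherwise. Then $T^*<\infty$, and for every $\eta>0$ and all small $\varepsilon$:*

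(a) *the robo-advisor is truthful at every horizon $Nh\le T^*-\eta$;*

(b) *it is truthful at no horizon $Nh\ge T^*+\eta$: at some interaction, level $\bar\gamma_1$ strictly gains by reporting $\bar\gamma_2$.*

*If $Q=0$, and in particular under the random walk specification, then $T^*=t_\times(\bar\gamma_1,\bar\gamma_2)$.*

With $Q=0$, the threshold depends only on $r$, $\lambda$ and the two lowest levels. Asking more often does not move it, unless one asks in essentially every period.

**Remark 5.4.** The gain in part (b) is of order $\varepsilon^3$. The next section shows that the error in the report can remain of order one over whole intervals of dates, and that with a single interaction the gain is also of order one.

## 6 What the Client Reports

### 6.1 A Continuum of Levels

Let $\Gamma=[\gamma_-,\gamma_+]\subset(0,\infty)$, let preferences be constant, and let $\theta=0$. The robo-advisor computes its plans as before, but the client now anticipates her own future lies.

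A *reporting equilibrium* for level $\gamma$ is a sequence of reports, one per interaction, each of which maximizes (3.3) given the later ones. One exists by backward induction, since plans are continuous in the report.

**Theorem 6.1.** *Let $\gamma\in\Gamma$ and $0<t<t_0(\gamma)$, with $t\ne t_f(\gamma)$. Let $\hat\gamma$ be the largest positive solution of*
$$u(t,\hat\gamma)=u(t,\gamma),$$
*and assume that $\gamma_-<\hat\gamma<\gamma_+$. Let $\varepsilon\to0$ with $\phi\ge2$. Along any sequence of reporting equilibria, the reports made at times to maturity tending to $t$ converge to $\hat\gamma$. Moreover:*

(a) *if $t<t_f(\gamma)$, then $\hat\gamma=\gamma$;*

(b) *if $t>t_f(\gamma)$, then $\hat\gamma>\gamma^*(t)>\gamma$, and $\hat\gamma$ is strictly decreasing in $\gamma$.*

In case (b), the client imitates her twin on the far side of the peak. Her limiting exposure is unchanged, but her recorded risk profile is wrong by a fixed amount. Both twins send the same limiting report, and the ordering of clients below the peak is reversed.

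### 6.2 One-Time Interaction

Suppose that the client reports only at inception and that $\theta=0$. The plan is then the same as under constant preferences. As $h\to0$ and $Nh\to T$, the value to level $\gamma$ of reporting $\gamma'$ converges to
$$V_T(\gamma,\gamma')=a(T,\gamma')-1-\frac\gamma2\big(b(T,\gamma')-a(T,\gamma')^2\big).$$

**Proposition 6.2.**

(a) *If $0<T<t_0(\gamma)$, then $\partial_{\gamma'}V_T(\gamma,\gamma')>0$ at $\gamma'=\gamma$.*

(b) *If $r=0$, then*
$$\lim_{T\to\infty}V_T(\gamma,\gamma')=e\Big(1-\frac{\gamma}{2\gamma'}\Big)-1 .$$
*Hence, on a finite menu, every client strictly prefers to report $\bar\gamma_K$ once $T$ is large enough and, given $T$, $h$ is small enough.*

Thus a client whose plan is long throughout always gains from a small overstatement. In the limit of part (b), a client with $\gamma=2$ obtains about $0.36$ by being honest and about $1.17$ by reporting $5$.

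## 7 Towards the Design of a Truthful Robo-Advisor

The client lies to avoid the drift of her plan, and a machine-specific term in the risk-return coefficient can cancel that drift. We return to a finite menu.

**Proposition 7.1.** *Suppose that $\Lambda=I+\varepsilon Q+o(\varepsilon)$ for some generator $Q$, and fix $T<\infty$. For small $\varepsilon$ and every horizon $Nh\le T$, the coefficients (3.1) can be replaced so that the robo-advisor is truthful and its plans are constant within blocks. After report $\bar\gamma_i$ at time to maturity $t$, the new coefficients satisfy $\Delta_0=\bar\gamma_i$ and*
$$\Delta_l=\bar\gamma_i\Big(1+lh\,\frac{D_i(t)}{p_i(t)}\Big)+o(\varepsilon). \tag{7.1}$$

Capponi et al. [2019] let the robo-advisor grow more cautious as its information ages. For long positions, (7.1) gives a second reason to do so, which applies even if preferences never change. To first order, this tilt is linear in the elapsed time, and it depends on the remaining horizon. Near maturity, $D/p=r+\lambda^2(2/\gamma+1/\gamma^2)$. For $\gamma=3.5$ in the market of Example 1, this is about 3.6% per quarter.

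## 8 Conclusions and Future Extensions

A robo-advisor that adopts its client's criterion need not receive honest answers. For stable preferences and frequent interaction, the obstacle is the crossing of equilibrium glide paths, and the first crossing marks the horizon at which honesty fails.

Two questions remain open. First, Proposition 5.2 allows any generator $Q$, but we prove that a crossing exists only for small $Q$. We therefore make no claim about calibrations with rapid switching between levels. Second, a robo-advisor could anticipate lies, which would turn the model into a dynamic communication game.

## A Technical Lemmas

Write $f(a,b,\gamma)=\big((r+\lambda^2U)a,\ (2r+2\lambda^2U+\lambda^2U^2)b\big)$ for the vector field in (3.4) without $Q$. Put $p=a/(\gamma b)$ and $q=a^2/b$, so that $U=p+q-1$. Along $f$,
$$\dot p=-p(r+\lambda^2U+\lambda^2U^2),\qquad \dot q=-\lambda^2U^2q. \tag{A.1}$$
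Adding these gives $\nabla_{a,b}U\cdot f=-D$, with $D$ as in (3.5).

The first-order condition behind (3.2) is $A/\Delta+A^2G=B(G+x)$. Multiplying by $G$ and using $G(G+x)=H+Rx$, we obtain
$$U(a,b,\Delta)=Rx/H(x). \tag{A.2}$$
When $G(x)\neq0$, this is equivalent to the first-order condition.

**Lemma A.1.** *System (3.4) has a unique solution on $[0,\infty)$, and its components are positive.*

*Proof.* Work on the maximal interval on which a positive solution exists, and put $z_i=a_i/b_i$.

At an index maximizing $z_i$, the $Q$-terms contribute $\sum_{j\ne i}Q_{ij}(b_j/b_i)(z_j-z_i)\le0$ to $\dot z_i$. The other terms contribute at most $\lambda^2z_i/4$, by (A.1).

At an index maximizing $q_i$, the $Q$-terms contribute $\sum_{j\ne i}Q_{ij}(2z_ia_j-z_i^2b_j-q_i)$ to $\dot q_i$. This is nonpositive, because $2z_ia_j-z_i^2b_j\le q_j$.

Hence $z_i\le e^{\lambda^2t/4}$ and $q_i\le1$, so $-1<u_i\le e^{\lambda^2t/4}/\bar\gamma_i$. Thus $a$ and $b$ solve linear systems with locally bounded coefficients and nonnegative off-diagonal entries. They can neither explode nor reach zero in finite time. ∎

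**Lemma A.2.** *Let Assumption 3.2 hold and fix $T$. Let $x_{i,l}(t)$ denote the plan offered at an interaction with time to maturity $t$. Uniformly in $N$, $t\le T$, $i$ and $l$:*

(a) *the moments in the block are $(a_i(t),b_i(t))+o(1)$, and $x_{i,l}(t)=u_i(t)+o(1)$;*

(b) $x_{i,l}(t)-x_{i,0}(t)=lhD_i(t)+o(\varepsilon)$;

(c) *if $t>\varepsilon$, then $x_{i,0}(t)-x_{i,0}(t-\varepsilon)=\varepsilon\dot u_i(t)+o(\varepsilon)$.*

*In the setting of Section 6.1, the same holds uniformly in $\gamma\in\Gamma$.*

*Proof.* Take a compact neighborhood, within the positive orthant, of the solution of (3.4) on $[0,T]$. On it, (3.2) gives $x=U(A,B,\bar\gamma_i)+O(\varepsilon)$. One backward period therefore adds $hf+O(h\varepsilon)$ to the moments. Multiplication by $\Lambda$ adds $\varepsilon(Qa,Qb)+o(\varepsilon)$.

A full block is thus an Euler step for (3.4) with local error $o(\varepsilon)$. The last block moves the moments by $O(\varepsilon)$. The discrete Gronwall inequality shows that the iterates stay in the neighborhood, and proves (a).

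For bounded $x$, we have $Rx/H(x)=x-hx(r+2\lambda^2x+\lambda^2x^2)+O(h^2)$. Consider two exposures of level $\bar\gamma_i$ that differ by $o(1)$. By (A.2) and the bound on $\theta\delta_l$, their difference equals that of the corresponding values of $U(a,b,\bar\gamma_i)$, up to $o(\varepsilon)$.

From period $0$ to period $l$ of a block, the moments change by $-lhf+o(\varepsilon)$. From $t-\varepsilon$ to $t$, they change by $\varepsilon(\dot a_i,\dot b_i)+o(\varepsilon)$. The chain rule gives (b) and (c). ∎

**Lemma A.3.** *Let $(A,B,\gamma)$ range over a compact subset of $(0,\infty)^3$ on which $|U|\le M-1$. For small $\varepsilon$ and $mh\le\varepsilon$, the function (3.3) has a unique maximizer on $[-M,M]^m$. It is an interior constant plan $x^*\mathbf 1$, with $x^*=U(A,B,\gamma)+O(\varepsilon)$. Uniformly on the cube,*
$$J(x^*\mathbf 1)-J(\mathbf x)=\tfrac12\gamma\lambda^2B\,mh\,(1+O(\varepsilon))\,L(\mathbf x),\qquad L(\mathbf x):=\frac1m\sum_l(x_l-x^*)^2 . \tag{A.3}$$
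*If $\partial J/\partial x_0=0$ at a point $\mathbf x$ of the cube, then $|x_0-x^*|\le C\varepsilon\max_l|x_l-x^*|$.*

*Proof.* On the cube, every partial product of the factors $G$ or $H$ is $1+O(\varepsilon)$. Also,
$$G'=\lambda^2h,\qquad H'=2\lambda^2h(G+x),\qquad H''=2\lambda^2h(1+\lambda^2h).$$
It follows that
$$\frac{\partial J}{\partial x_l}=\gamma\lambda^2hB\,\big(U(A,B,\gamma)-x_l+O(\varepsilon)\big),\qquad \nabla^2J=-\gamma\lambda^2hB\,(I+E).$$
Here $E$ is symmetric, with diagonal entries $O(\varepsilon)$ and off-diagonal entries $O(h)$. Its absolute row sums, and hence its operator norm, are $O(\varepsilon)$.

So $J$ is strictly concave. It is also symmetric in its arguments, so its maximizer is constant. The gradient formula locates the maximizer and shows that it is interior. Taylor's formula gives (A.3). Integrating the first row of the Hessian from $x^*\mathbf 1$ to $\mathbf x$ gives the last claim. ∎

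In applications, we take $M$ large enough for the cube to contain all the plans on offer.

## B Proofs of Results in Section 4

*Proof of Proposition 4.1.* A subscript $\gamma$ denotes a partial derivative. By (A.1),
$$\dot u=-p(r+\lambda^2u)-\lambda^2u^2(1+u),\qquad \dot p=-p(r+\lambda^2u+\lambda^2u^2), \tag{B.1}$$
with $u(0)=p(0)=1/\gamma$. Define $w=1-u/p$. Direct differentiation gives
$$u=p(1-w),\qquad \dot w=rw+\lambda^2u,\qquad w(0)=0. \tag{B.2}$$
The variational equations of (B.1) are
$$\begin{aligned}\dot u_\gamma&=-(r+\lambda^2u)p_\gamma-\lambda^2(p+2u+3u^2)u_\gamma,\\ \dot p_\gamma&=-(r+\lambda^2u+\lambda^2u^2)p_\gamma-\lambda^2p(1+2u)u_\gamma .\end{aligned} \tag{B.3}$$

**Step 1: $u>0$ exactly on $[0,t_0)$, and $w\uparrow1$ as $t\uparrow t_0$.** If $r>0$, then $\dot u=-rp<0$ at every zero of $u$, so $u$ cannot become positive again. If $r=0$, then $\frac{d}{dt}(1-w)=-\lambda^2p(1-w)$, so $t_0=\infty$.

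On $[0,t_0)$, $u$ decreases, while $w$ increases and stays below $1$. If $t_0<\infty$, then $w(t_0)=1$.

If $t_0=\infty$, boundedness of $w$ forces $r=0$ and $\lambda^2\int_0^\infty u\le1$. Since $u\le1/\gamma$, (B.1) then bounds $p$ away from zero. As $\int_0^\infty p(1-w)<\infty$, we get $w\uparrow1$.

**Step 2: $p_\gamma<0$ on $[0,t_0)$, and $u_\gamma$ changes sign exactly once there.** Initially $u_\gamma=p_\gamma<0$. Up to and including the first zero of $u_\gamma$ in $(0,t_0)$, we have for $t>0$
$$q_\gamma=-2\lambda^2q\int_0^tuu_\gamma\,ds>0,\qquad p_\gamma=u_\gamma-q_\gamma<u_\gamma\le0. \tag{B.4}$$

Suppose that there is no such zero. By (B.3), $p_\gamma/p$ increases from $-1/\gamma$. By (B.2), $w_\gamma$ decreases strictly from $0$. Hence
$$u_\gamma/p=(1-w)\,p_\gamma/p-w_\gamma\ \ge\ -(1-w)/\gamma-w_\gamma .$$
By Step 1, the right side is positive as $t\uparrow t_0$, a contradiction.

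Call the first zero $t_f$. By (B.3) and (B.4), $\dot u_\gamma(t_f)>0$, so the pair $(u_\gamma,p_\gamma)$ enters the quadrant $\{u_\gamma>0,\ p_\gamma<0\}$. While $u>0$, the vector field (B.3) points strictly inward on both edges of this quadrant. A nonzero solution of a linear system cannot reach the origin. The pair therefore stays in the quadrant on $(t_f,t_0)$.

**Step 3: $t_0$ is nondecreasing.** From (B.2),
$$\dot w_\gamma=(r-\lambda^2p)w_\gamma+\lambda^2(1-w)p_\gamma,\qquad w_\gamma(0)=0.$$
The last term of the equation is negative before $t_0$, so
$$w_\gamma<0\quad\text{on }(0,t_0). \tag{B.5}$$
Let $t<t_0(\gamma)$, and suppose that $\gamma'$ is the smallest level above $\gamma$ with $u(t,\gamma')\le0$. Applying (B.5) on $[\gamma,\gamma')$ gives $w(t,\gamma')\le w(t,\gamma)<1$, a contradiction. This proves (a).

**Step 4: $t_f$ is strictly increasing.** On $[0,t_f]$, put $\zeta=u_\gamma/p_\gamma$. Then $\zeta(0)=1$ and $\zeta(t_f)=0$, and (B.4) gives $0<\zeta\le1$ before $t_f$. By (B.3), $\dot\zeta=-\Phi(\zeta,u,p)$, where
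$$\Phi=(r+\lambda^2u)(1-\zeta)+\lambda^2p\zeta(1-\zeta)+2\lambda^2u\zeta(1+u-p\zeta).$$
Differentiating in $\gamma$ and using $u_\gamma=\zeta p_\gamma$,
$$\dot\zeta_\gamma=-\Phi_\zeta\,\zeta_\gamma-p_\gamma(\zeta\Phi_u+\Phi_p),\qquad\zeta_\gamma(0)=0 .$$
We have $\Phi_u=\lambda^2[1-\zeta+2\zeta(1+2u-p\zeta)]$ and $\Phi_p=\lambda^2[\zeta(1-\zeta)-2u\zeta^2]$. Therefore
$$\zeta\Phi_u+\Phi_p=2\lambda^2\big[\zeta(1-\zeta)+\zeta^2(1+u-p\zeta)\big].$$
This is positive before $t_f$, because $1+u-p\zeta\ge1+u-p=q>0$.

Since $p_\gamma<0$, it follows that $\zeta_\gamma(t_f)>0$. Hence $u_{\gamma\gamma}=\zeta_\gamma p_\gamma<0$ at $t_f$. The implicit function theorem shows that $t_f$ is smooth, with $t_f'=-u_{\gamma\gamma}/\dot u_\gamma>0$. This proves (b).

**Step 5: The crossing.** Let $\gamma<\gamma'$. For $t<t_0(\gamma)$, Steps 2 and 3 give $p(t,\gamma)>p(t,\gamma')$. At any meeting of the two paths in this range, (3.5) then gives
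$$\frac{p(t,\gamma')}{p(t,\gamma)}\le\frac{D(t,\gamma')}{D(t,\gamma)}<1. \tag{B.6}$$
So $u(\cdot,\gamma)-u(\cdot,\gamma')$ has a strictly negative derivative at each of its zeros in $[0,t_0(\gamma))$. It therefore has at most one.

By (b), the difference is positive for $t\le t_f(\gamma)$. If $t_f(\gamma')<t_0(\gamma)$, it is negative at $t_f(\gamma')$, again by (b). Otherwise $t_0(\gamma)\le t_f(\gamma')<t_0(\gamma')$, and it is negative at $t_0(\gamma)$. In both cases it vanishes before $\min\{t_f(\gamma'),t_0(\gamma)\}$. On $[t_0(\gamma),t_0(\gamma'))$ it is negative by (a). This proves (c).

Finally, $\gamma p(t,\gamma)=\exp\big(-\int_0^t(r+\lambda^2u+\lambda^2u^2)\,ds\big)$, and $u(s,\gamma)>u(s,\gamma')>0$ for $s<t_\times$. Hence $\gamma p(t_\times,\gamma)<\gamma'p(t_\times,\gamma')$. Together with (B.6), this proves (d). ∎

## C Proofs of Results in Sections 5, 6 and 7

*Proof of Proposition 5.2.* Fix the true level $\bar\gamma_i$. By Lemmas A.2 and A.3, its ideal exposure is $x^*=u_i(t)+o(1)$. Thus $L(\mathbf x_j)=(u_j(t)-u_i(t))^2+o(1)$ for every $j$. On $[0,T]$ with $T<T^*$, the glide paths are uniformly separated, and (A.3) gives (a).

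For (b), note that $\Delta=\bar\gamma_i$ in the first period of the honest plan, so that $\partial J/\partial x_0=0$ at $\mathbf x_i$. The last claim of Lemma A.3 gives $x^*=x_{i,0}+o(\varepsilon)$.

In a full block, let $g(t)$ be the average of $\mathbf x_j$ minus $x^*$. The numbers $lh$, for $0\le l<\phi$, have mean $\varepsilon(1-\phi^{-1})/2$ and variance $\varepsilon^2(1-\phi^{-2})/12$. Lemma A.2(b) therefore gives
$$\begin{aligned}L(\mathbf x_i)&=\varepsilon^2D_i(t)^2\Big[\frac{(1-\phi^{-1})^2}4+\frac{1-\phi^{-2}}{12}\Big]+o(\varepsilon^2),\\ L(\mathbf x_j)&=g(t)^2+\varepsilon^2D_j(t)^2\,\frac{1-\phi^{-2}}{12}+o(\varepsilon^2),\end{aligned} \tag{C.1}$$
and
$$g(t)=x_{j,0}(t)-x_{i,0}(t)+\tfrac12\varepsilon(1-\phi^{-1})D_j(t)+o(\varepsilon).$$

Shrink $\eta$ so that $\eta<\bar t$ and $\bar t$ is the only zero of $u_j-u_i$ within distance $\eta$. This zero is simple, and $g=u_j-u_i+o(1)$. Hence $g$ changes sign between two consecutive interactions whose times to maturity tend to $\bar t$.

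By Lemma A.2(c) and continuity of $D_j$, the values of $g$ at these two interactions differ by $s\varepsilon+o(\varepsilon)$ in absolute value. At one of them, $|g|\le s\varepsilon/2+o(\varepsilon)$. At that interaction, with the drifts evaluated at $\bar t$,
$$\frac{12}{\varepsilon^2}\big(L(\mathbf x_i)-L(\mathbf x_j)\big)\ge3(1-\phi^{-1})^2D_i^2+(1-\phi^{-2})(D_i^2-D_j^2)-3s^2-o(1).$$
The main term is nondecreasing in $\phi$, and is positive at $\phi_0$ by (5.1). Both values of $L$ are $O(\varepsilon^2)$, so (A.3) shows that $J(\mathbf x_j)-J(\mathbf x_i)$ is positive and of order $\varepsilon^3$. All estimates are uniform in $N$. ∎

*Proof of Theorem 5.3.* First let $Q=0$, and put $\bar t=t_\times(\bar\gamma_1,\bar\gamma_2)$. Since $\bar t<t_f(\bar\gamma_2)$ and $t_f$ is increasing, $u(t,\cdot)$ is strictly decreasing on $[\bar\gamma_2,\infty)$ for every $t\le\bar t$. So the only meeting on $[0,\bar t]$ is that of $u_1$ and $u_2$ at $\bar t$, and $T^*=\bar t$.

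Put $\rho=D_2(\bar t)/D_1(\bar t)$. By Proposition 4.1(d), $\bar\gamma_1/\bar\gamma_2<\rho<1$. Since $s=D_1-D_2>0$, condition (5.1) reads
$$3(1-\phi_0^{-1})^2+(1-\phi_0^{-2})(1-\rho^2)-3(1-\rho)^2>0 .$$
The left side is concave in $\rho$ and positive at $\rho=1$. It equals $1/12$ at $(\phi_0,\rho)=(2,1/3)$, and $1/18$ at $(\phi_0,\rho)=(6,0)$. So (5.1) holds in both cases of the theorem, and Proposition 5.2 applies.

On compact intervals, the solution of (3.4) and its time derivative depend continuously on $Q$. For small $Q$, the first meeting is therefore still a transversal crossing of $u_1$ and $u_2$, close to $\bar t$. The strict inequalities $D_1>D_2>0$ and (5.1) persist, so Proposition 5.2 applies again. ∎

*Proof of Theorem 6.1.* Statements (a) and (b) follow from Proposition 4.1 and the bound $0<u(t,\gamma')\le1/\gamma'$ for $\gamma'\ge\gamma$. In both cases, $\partial_\gamma u(t,\hat\gamma)<0$. It remains to prove convergence.

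**Step 1: Later lies change the moments by $O(\varepsilon)$.** Number the blocks backward from maturity. Let $d_k$ be the distance between the client's moments at the start of block $k$ under the equilibrium reports and under honest reports, with $d_0=0$.

While $d_{k-1}$ is small, Lemma A.3 applies in block $k$. Each entry of the honest plan is then within $C(d_{k-1}+\varepsilon)$ of her ideal exposure $x^*$. The chosen plan is at least as good as the honest one. By (A.3), its root mean squared distance from $x^*$, and hence from the honest plan, is at most $C'(d_{k-1}+\varepsilon)$.

The block products of $G$ and $H$ are $1+O(\varepsilon)$, and their partial derivatives are $O(h)$. Therefore
$$d_k\le(1+C''\varepsilon)\,d_{k-1}+C''\varepsilon^2 .$$
By induction, $d_k=O(\varepsilon)$ over any bounded time to maturity. At the interactions in the statement, it follows that $x^*\to u(t,\gamma)$.

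**Step 2: The client selects the smallest drift.** Let $\bar x(\gamma')$ be the average of the plan for report $\gamma'$. As in (C.1), uniformly in $\gamma'\in\Gamma$, this plan has
$$L=(\bar x(\gamma')-x^*)^2+\frac{\varepsilon^2(1-\phi^{-2})}{12}\big(D(t,\gamma')^2+o(1)\big). \tag{C.2}$$
The function $\bar x$ is continuous and converges uniformly to $u(t,\cdot)$, which is strictly decreasing near the interior point $\hat\gamma$. By the intermediate value theorem, there are reports tending to $\hat\gamma$ for which $\bar x=x^*$ exactly.

By (A.3), the value of $L$ at the equilibrium report is at most $1+O(\varepsilon)$ times its value at these reports. By (C.2) and $1-\phi^{-2}\ge3/4$, every limit point $\gamma'$ of the equilibrium reports satisfies
$$u(t,\gamma')=u(t,\gamma)>0,\qquad D(t,\gamma')^2\le D(t,\hat\gamma)^2 .$$
The equality gives $\gamma'\le\hat\gamma$. If $\gamma'<\hat\gamma$, then $t=t_\times(\gamma',\hat\gamma)$, and Proposition 4.1(d) contradicts the inequality. Hence $\gamma'=\hat\gamma$. ∎

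*Proof of Proposition 6.2.* At $(T,\gamma)$, we have
$$a_\gamma=\lambda^2a\int_0^Tu_\gamma\,ds,\qquad b_\gamma=2\lambda^2b\int_0^T(1+u)u_\gamma\,ds,\qquad a(1+\gamma a)=\gamma b\,(1+u(T)).$$
The derivative in (a) is therefore
$$(1+\gamma a)a_\gamma-\frac\gamma2b_\gamma=\gamma b\lambda^2\int_0^T\big(u(T)-u(s)\big)u_\gamma(s)\,ds .$$
Put $\kappa(s)=e^{rs}(u(s)-u(T))$. Since $D>rp\ge ru$ and $u(T)>0$, we have $\dot\kappa<0$.

By (B.2), $\frac{d}{ds}(e^{-rs}w_\gamma)=\lambda^2e^{-rs}u_\gamma$. Integrating by parts, with $\kappa(T)=0$ and $w_\gamma(0)=0$, the derivative equals
$$\gamma b\int_0^T\dot\kappa(s)\,e^{-rs}w_\gamma(s)\,ds.$$
This is positive by (B.5), which proves (a).

If $r=0$, then $\dot a/a=\dot w$, so $a=e^w$. At level $\gamma'$ we also have $b-a^2=b(1-q)=bpw=aw/\gamma'$. Thus
$$V_T(\gamma,\gamma')=e^{w}\Big(1-\frac{\gamma w}{2\gamma'}\Big)-1,\qquad w=w(T,\gamma').$$
By Step 1 of Appendix B, $w\to1$ as $T\to\infty$. The limit is strictly increasing in $\gamma'$, which proves (b). ∎

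*Proof of Proposition 7.1.* Construct the plans backward. For each level, take the constant maximizer $x^*\mathbf 1$ of Lemma A.3, given the later blocks. Since $x^*=U+O(\varepsilon)$, the proof of Lemma A.2(a) applies unchanged. The moments therefore stay in a fixed compact set and converge to the solution of (3.4).

Each level's own plan is optimal over a cube containing every offered plan. Hence these plans are truthful.

It remains to implement them. Let $(a^l,b^l)$ be the moments from period $l$ of the block onward, and define $\Delta_l$ by
$$U(a^l,b^l,\Delta_l)=Rx^*/H(x^*).$$
Since $\partial J/\partial x_0=0$ at $x^*\mathbf 1$, we have $\Delta_0=\bar\gamma_i$. Subtracting the equations for $l$ and $0$ gives
$$\frac{a^l}{b^l}\Big(\frac1{\bar\gamma_i}-\frac1{\Delta_l}\Big)=U(a^l,b^l,\bar\gamma_i)-U(a^0,b^0,\bar\gamma_i)=lhD_i(t)+o(\varepsilon).$$
As $a^l/b^l=\bar\gamma_ip_i(t)+o(1)$, the coefficient $\Delta_l$ is well defined and positive, and it satisfies (7.1). By (A.2) and strict concavity, the recursion (3.2) with these coefficients selects $x^*$ in every period. ∎
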